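\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Spatial Mixing of Coloring Random Graphs with Rare Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yin proved that proper $q$-colorings of $G(n,d/n)$ have strong spatial mixing at a fixed vertex when $q\ge\alpha d+O(1)$ with $\alpha>2$. We show that the constant $2$ is optimal if the conclusion is required to survive small perturbations of the model. Give the vertices independent weights, drawn from a finite subset of $[1,\infty)$, that multiply the edge probabilities, and let $d$ be large. For $q\ge 2d+2+o(1)$, every weighting that raises the branching factor by a small enough amount preserves strong spatial mixing. For $d+3\le q\le 2d+2-o(1)$, some weighting with an arbitrarily small effect on the branching factor destroys it. Weak spatial mixing survives as soon as $q\ge d+d^{2/3}$.

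If the perturbation is measured by the moment of order $1+\gamma$ of the weights, with $1<\gamma<2$, the threshold becomes $d+(1+o(1))d^{1/\gamma}$. In particular, the lower bounds do not apply to the unperturbed graph. On a $d$-ary tree with a sufficiently rare admixture of power-law degrees of finite mean and tail exponent $\gamma\ge1$, and for $q\ge d+8$, the threshold is exactly $d+d^{1/\gamma}$.
\end{abstract}

\section{Introduction}
Color the vertices of a graph with $q$ colors, uniformly at random among the colorings in which no edge is monochromatic. This Gibbs measure has \emph{weak spatial mixing} if fixing the colors of distant vertices has little effect on the color of a given vertex. It has \emph{strong spatial mixing} if the same is true after the colors of any other vertices, near or far, have been fixed as well. The strong form underlies the correlation decay approach to approximate counting~\cite{Weitz}.

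For some models, spatial mixing can be guaranteed by bounding the growth rate of the graph, whatever its maximum degree. The critical temperature of the Ising model on a tree is determined by the branching number~\cite{Lyons}. The hard-core model has strong spatial mixing up to the tree threshold given by the connective constant~\cite{SSSY}. Colorings behave differently, because fixing the neighbors of a path of high-degree vertices can reduce it to a two-colored path. Yin~\cite{Yin} observed that such paths occur in $G(n,d/n)$. He proved that strong spatial mixing nevertheless holds \emph{at a vertex fixed in advance}, provided that $q\ge\alpha d+23$ with $\alpha>2$.

His proof gives each vertex $u$ a weight of about $1/(q-\deg u)$ and sums the products of these weights over self-avoiding walks. The condition $d/(q-d)<1$ then produces the constant $2$. The estimate looks wasteful. A walk attains its weight only when all its side branches are fixed, and then no other walk carries any influence. Indeed, $d+4$ colors suffice on the $d$-ary tree~\cite{CLMM}.

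We show that the estimate gives the true threshold once a few vertices of large degree are present. The following rough calculation explains why. In a $d$-ary tree, turn a fraction $\eps H^{-\gamma}$ of the vertices into \emph{hubs} with $H$ children. Below each child of a hub, the next hub lies at depth $\ell\approx\gamma\log_d H$. Keep one path to it and fix everything else. Each such path transmits a correlation of about $(q-d)^{-\ell}$. The hub has so many children that we can restrict it to two colors and still keep almost all of its $H$ paths. Their total effect $H(q-d)^{-\ell}$ tends to infinity with $H$ whenever $q-d<d^{1/\gamma}$, however small $\eps$ is. For $\gamma=1$ the hubs add only about $\eps$ to the mean number of children, and the condition reads $q<2d$.

We make this precise in a standard extension of $G(n,d/n)$~\cite{BJR}.

\begin{assumption}\label{ass}
The setting is as follows.
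\begin{itemize}
\item The real $d>1$, the integer $q\ge3$ and the random variable $W$ do not depend on $n$. The variable $W$ takes finitely many values, all at least $1$.
\item In the random graph $G(n,d/n,W)$, the $n$ vertices receive independent copies $W_u$ of $W$. Each pair $uw$ is then an edge independently with probability $W_uW_w\,d/n$.
\item The vertex $v$ is chosen before the graph is drawn.
\end{itemize}
\end{assumption}

This graph contains $G(n,d/n)$, and equals it when $W=1$. Its branching factor is $d\,\E W^2$; in particular, the expected number of self-avoiding walks of length $\ell$ from $v$ is at most $(d\,\E W^2)^\ell$. In the theorems, \emph{long-range correlation} means that for a typical vertex of the giant component, a change in the boundary condition at distance $\Omega(\log n)$ can move the marginal by an amount that does not tend to zero. It rules out strong spatial mixing. Formal definitions are in Section~\ref{sec:prelim}.

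\begin{theorem}\label{thm:two}
Fix $0<\eta<1$ and let $d$ be sufficiently large. Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] If $q\ge2d+2+\eta$, there is $\eps>0$ such that $G(n,d/n,W)$ has strong spatial mixing at $v$ for every $W$ with $\E W^2\le1+\eps$.
\item[(ii)] If $d+3\le q\le2d+2-\eta$, then for every $\eps>0$ there is a two-valued $W$ with $\E W^2\le1+\eps$ for which $G(n,d/n,W)$ has long-range correlation.
\item[(iii)] If $q\ge d+d^{2/3}$, there is $\eps>0$ such that $G(n,d/n,W)$ has weak spatial mixing at $v$ for every $W$ with $\E W^2\le1+\eps$.
\end{enumerate}
\end{theorem}

So an argument that tolerates a small increase of the branching factor cannot lower the constant $2$. To do better one must use the tail of the degree distribution. The next theorem determines how much a higher moment helps.

\begin{theorem}\label{thm:gamma}
Fix $1<\gamma<2$ and $0<\eta<1$, and let $d$ be sufficiently large. Under Assumption~\ref{ass}, the following hold.
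\begin{enumerate}
\item[(i)] If $q\ge d+(1+\eta)d^{1/\gamma}$, there is $\eps>0$ such that $G(n,d/n,W)$ has strong spatial mixing at $v$ for every $W$ with $\E W^{1+\gamma}\le1+\eps$.
\item[(ii)] If $d+3\le q\le d+(1-\eta)d^{1/\gamma}$, then for every $\eps>0$ there is a two-valued $W$ with $\E W^{1+\gamma}\le1+\eps$ for which $G(n,d/n,W)$ has long-range correlation.
\end{enumerate}
\end{theorem}

Part (i) includes the case $W=1$, so the perturbation in Theorem~\ref{thm:two}(ii) cannot be dropped. When the unperturbed degrees are constant, there are no error terms.

\begin{theorem}\label{thm:regular}
Let $d\ge2$ and $q\ge d+8$ be integers. Let $\nu$ be a law on the nonnegative integers with finite mean and $\nu([x,\infty))=x^{-\gamma+o(1)}$, where $\gamma\ge1$. Consider the Galton--Watson tree in which the number of children is $d$ with probability $1-\eps$ and is otherwise drawn from $\nu$. For all sufficiently small $\eps>0$, this tree has weak spatial mixing. It has strong spatial mixing if $q>d+d^{1/\gamma}$, and long-range correlation if $q<d+d^{1/\gamma}$.
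\end{theorem}

We do not settle the case of equality.

The upper bounds require two contraction estimates. One is sharp along a single path, but grows when summed over all children. The other, due to Chen, Liu, Mani and Moitra~\cite{CLMM}, controls all children at once, but does not apply near a hub. We split the error at each vertex into two vectors and apply one estimate to each. The part created by hubs is moved into the other part whenever it has become small. It is therefore zero at most vertices, and its $\gamma$th moment evolves almost as if it travelled along disjoint paths.

\paragraph{Related work}
Strong spatial mixing for colorings of triangle-free graphs of bounded degree was studied in~\cite{GMP,GKM}, and for trees in~\cite{EGHSV,CLMM}. The closest work to ours is that of Yin~\cite{Yin}, and of Yin and Zhang~\cite{YZ}, who extended the weighted sum over walks to the Potts model and discussed how tight such weights can be. For $G(n,d/n)$ itself and large $d$, rapid mixing of Glauber dynamics is now known for $q\ge(1+\eta)d$~\cite{LY} and for $q\ge d+d^{1/2+\eta}$~\cite{Schiller}. The first of these papers also proves logarithmic coupling independence under all pinnings. Sampling without pinnings is possible down to $q\ge d/\log d$~\cite{GZ}. These results concern Poisson degrees and do not locate a threshold in the presence of hubs. For the hard-core model, Dani, Hayes and Moore~\cite{DHM} separated weak from strong spatial mixing on Poisson trees.

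The cutset in Section~\ref{sec:decay} and the paths with pinned neighbors in Section~\ref{sec:hubs} are adapted from~\cite{Yin}. Lemma~\ref{lem:bulk} is a version, with cruder constants, of the main estimate of~\cite{CLMM}. Hubs that communicate along paths of logarithmic length are familiar from the contact process~\cite{CD}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Pinnings.}
A \emph{pinning} is a map $\sigma:\Lambda\to[q]$ on a finite set of vertices. It is \emph{feasible} if it extends to a proper coloring. In that case $\mu_v^\sigma$ denotes the law of the color of $v$ in a uniformly random extension. On an infinite locally finite tree, we compute this law after truncating at any depth below $\Lambda$; the choice of depth does not matter.

\paragraph{Spatial mixing at a fixed vertex.}
We write w.h.p.\ for ``with probability $1-o(1)$ as $n\to\infty$''. The first notion below is the one established in~\cite{Yin}.

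\begin{definition}
The graph $G\sim G(n,d/n,W)$ has \emph{strong spatial mixing at $v$} if there are $C_1,C_2>0$, independent of $n$, with the following property. For every $t(n)\to\infty$, w.h.p.\ $G$ is $q$-colorable and
\[
\|\mu_v^\sigma-\mu_v^\tau\|_{\mathrm{TV}}\le C_1\exp(-C_2\,\dist(v,\Delta))
\]
for all feasible pinnings $\sigma,\tau$ of a common set $\Lambda$ whose set of disagreements $\Delta$ satisfies $\dist(v,\Delta)\ge t(n)$. Replacing $\dist(v,\Delta)$ by $\dist(v,\Lambda)$ defines \emph{weak spatial mixing at $v$}.

Let $\varrho>0$ be the limiting fraction of vertices in the giant component. The graph has \emph{long-range correlation} if there is $c>0$ such that for every $\eta>0$ there is $b>0$ with the following property. For large $n$, with probability at least $\varrho-\eta$, there are feasible $\sigma,\tau$ with $\dist(v,\Delta)\ge c\ln n$ and $\|\mu_v^\sigma-\mu_v^\tau\|_{\mathrm{TV}}\ge b$.
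\end{definition}

\paragraph{Galton--Watson trees.}
In a tree $T$ rooted at $v$, let $D_u$ be the number of children of $u$ and $T_u$ the subtree rooted at $u$. In a Galton--Watson tree with offspring law $\xi$, the $D_u$ are independent and have law $\xi$, except that the root may have a different law. All these laws have finite mean. We write $D$ for a variable with law $\xi$.

Let $I_r(T)$ be the supremum of $\|\mu_v^\sigma-\mu_v^\tau\|_{\mathrm{TV}}$ over feasible pinnings of a common set that agree at depths less than $r$. Let $I_r^\circ(T)$ be the supremum over those that pin no vertex at depth less than $r$. Both are nonincreasing in $r$. Conditioning on the colors at depth $r$ shows that both are attained by pinnings that fix all of level $r$ and nothing deeper. In particular, they depend only on the tree down to depth $r$.

The random tree has \emph{strong spatial mixing} if $\E I_r$ decays exponentially, and \emph{weak spatial mixing} if $\E I_r^\circ$ does. It has \emph{long-range correlation} if it is infinite with positive probability and $\inf_rI_r>0$ almost surely on that event.

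\paragraph{The tree recursion.}
Given a feasible pinning, let $p_u$ be the marginal of $u$ in $T_u$. If $u$ is pinned to $c$, then $p_u$ is the unit vector $e_c$. Otherwise, with $i$ ranging over the children of $u$,
\begin{equation}\label{eq:rec}
p_u(c)=\frac1{Z_u}\prod_i(1-p_i(c)),\qquad Z_u=\sum_{c\in[q]}\prod_i(1-p_i(c))\ge q-D_u .
\end{equation}
Write $\rho_u=\max_cp_u(c)$. An unpinned vertex with $D_u<q$ has $\rho_u\le1/Z_u\le1/(q-D_u)$.

\section{Correlation decay on Galton--Watson trees}\label{sec:decay}
For $\gamma\ge1$ define
\[
\delta(k)=\frac1{\max\{1,q-k\}},\qquad \kappa_\gamma=\E\big[D\,\delta(D)^\gamma\big].
\]
The weight used in~\cite{Yin} for a vertex with a parent and $k$ children is $\delta(k+2)$. This section proves the following two results.

\begin{theorem}\label{thm:upper}
A Galton--Watson tree has strong spatial mixing under either of these conditions:
\begin{enumerate}
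\item[(a)] $\kappa_1<1$;
\item[(b)] $q\ge8$, and there are $\gamma\ge1$ and $0<\beta\le1/(4q)$ such that
\[
\kappa_\gamma\le(1-4\beta)^\gamma\qquad\text{and}\qquad \E[D^\gamma;\,D>q-8]\le\beta^{9\gamma^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:weak}
Suppose that the tree with offspring law $\xi_0$ at every vertex has strong spatial mixing, and that under $\xi_0$,
\[
\frac{\E[D;\,D\le q-2]}{q-1}+\E[D;\,D\ge q-1]<1 .
\]
Then every law $\xi$ for which $\sum_k(1+k)|\xi(k)-\xi_0(k)|$ is small enough gives weak spatial mixing.
\end{proposition}

\subsection{Interpolation from a cutset}\label{sec:cut}
Put $\gamma=1$ in case (a) and in the proposition. In all three settings we then have
\[
m:=\E[D;\,D\ge q-1]\le\E[D^\gamma;\,D\ge q-1]<1.
\]
Fix an integer $K\ge2$ with $m^{K-1}\E D<1$, and let $r\ge1$.

On each path from the root, take the first vertex of depth at least $r$ that has at most $q-2$ children. Let $S$ be the set of these vertices. Let $\mathcal G_r$ be the event that every path from the root to depth $Kr$ meets $S$ before that depth. The expected number of paths violating this is $O((m^{K-1}\E D)^r)$. Hence $\mathcal G_r$ fails with exponentially small probability.

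For $u$ at depth $r$, let $N_u=|S\cap T_u|$. This variable equals $1$ if $D_u\le q-2$, and otherwise is a sum of $D_u$ independent copies of itself. Truncate at a finite depth, use $(x_1+\dots+x_k)^\gamma\le k^{\gamma-1}\sum x_i^\gamma$, and induct on the depth. This gives
\begin{equation}\label{eq:N}
\E N_u^\gamma\le\frac1{1-\E[D^\gamma;\,D\ge q-1]}<\infty .
\end{equation}

Assume $\mathcal G_r$, and let $\sigma,\tau$ be feasible pinnings that agree at depths less than $Kr$. Discard the vertices strictly below $S$. For $t\in[0,1]$, define $p_u(t)$ on the remaining finite tree as follows. A pinned vertex keeps its unit vector. An unpinned $u\in S$ gets $(1-t)p_u^\sigma+tp_u^\tau$. All other vertices follow~\eqref{eq:rec}. The bound $\rho_u\le1/(q-D_u)$ remains valid for unpinned $u$ with $D_u<q$.

The numerator in~\eqref{eq:rec} vanishes exactly when some child has $p_i=e_c$. By induction from $S$, the support of $p_u(t)$ is therefore constant for $0<t<1$ and contains the supports at $t=0$ and $t=1$. So all denominators are positive, and $p_v(t)$ is a smooth curve from $\mu_v^\sigma$ to $\mu_v^\tau$.

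Fix $t\in(0,1)$. The derivative $\dot p_u$ lies in the space $\mathcal T_u$ of vectors that sum to zero and vanish outside the support of $p_u$. Note that $\mathcal T_u=\{0\}$ if $p_u$ is a unit vector. At a vertex that follows~\eqref{eq:rec}, we have $\dot p_u=J_u((\dot p_i)_i)$, where for $y=(y_i)_i$ with $y_i\in\mathcal T_i$,
\begin{equation}\label{eq:J}
(J_uy)(c)=p_u(c)\big(F(c)-\bar F\big),\qquad F(c)=-\sum_i\frac{y_i(c)}{1-p_i(c)},\qquad \bar F=\sum_cp_u(c)F(c).
\end{equation}
Here and below $0/0=0$.

\subsection{Two contraction estimates}
Write $\osc f=\max_cf(c)-\min_cf(c)$. We use two norms on $\mathcal T_u$:
\[
|z|_u=\max\Big\{\frac12\sum_c|z(c)|,\ \frac14\osc\frac{z}{1-p_u}\Big\},\qquad
\|z\|_u^2=\frac1{(1-\rho_u)^2}\sum_c\frac{z(c)^2}{p_u(c)(1-p_u(c))^2}.
\]
By Cauchy--Schwarz, $\sum_c|z(c)|\le\|z\|_u$. Also $|z(c)|/(1-p_u(c))\le\|z\|_u$ for every $c$. Hence $|z|_u\le\|z\|_u$. In the next two lemmas, $u$ is a vertex that follows~\eqref{eq:rec}.

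\begin{lemma}\label{lem:path}
We have $|J_uy|_u\le\delta(D_u)\sum_i|y_i|_i$. If $D_u\le q-2$, then more precisely
\begin{equation}\label{eq:fine}
|J_uy|_u\le\sum_i\frac{\max_cg_i(c)}{Z_u}\,|y_i|_i,\qquad\text{where } g_i(c)=\prod_{j\ne i}(1-p_j(c)).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $p_u$ is not a unit vector. The mean absolute deviation of $F$ under $p_u$ is at most $\frac12\osc F$. Moreover,
\[
\frac{(J_uy)(c)}{1-p_u(c)}=\bar F-\frac{\sum_{c'\ne c}p_u(c')F(c')}{1-p_u(c)},
\]
and the last fraction is an average of values of $F$. Therefore
\begin{equation}\label{eq:osc}
|J_uy|_u\le\tfrac14\osc F\le\sum_i|y_i|_i .
\end{equation}
This proves the lemma for $D_u\ge q-1$.

Now let $D_u\le q-2$, so that $\rho_u\le1/2$. For $z\in\mathcal T_u$ we get $\osc(z/(1-p_u))\le2\sum_c|z(c)|$, and hence $|z|_u=\frac12\sum_c|z(c)|$. The contribution of child $i$ to $J_uy$ is
\[
-\frac1{Z_u}\big(g_iy_i-\langle g_i,y_i\rangle p_u\big),
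\]
where $g_iy_i$ is the pointwise product. Write $y_i$ as a nonnegative combination of vectors $e_a-e_b$ with total coefficient $\frac12\sum_c|y_i(c)|\le|y_i|_i$. For the vector $e_a-e_b$, the expression in parentheses has $\ell_1$ norm at most
\[
g_i(a)+g_i(b)+|g_i(a)-g_i(b)|\le2\max_cg_i(c).
\]
This gives~\eqref{eq:fine}. Finally, $g_i\le1$ and $Z_u\ge q-D_u$.
\end{proof}

An unpinned $u\in S$ also has $\rho_u\le1/2$, so $|\dot p_u|_u=\|p_u^\sigma-p_u^\tau\|_{\mathrm{TV}}\le1$. By Lemma~\ref{lem:path},
\begin{equation}\label{eq:ends}
|\dot p_u|_u\le N_u\ \text{ at depth } r,\qquad\text{and}\qquad
\|\mu_v^\sigma-\mu_v^\tau\|_{\mathrm{TV}}\le\sup_t\sum_{i\text{ child of }v}|\dot p_i|_i .
\end{equation}
It thus suffices to bound $|\dot p_i|_i$ at depth one by a function of $T_i$ alone whose mean is exponentially small in $r$.

Call $u$ \emph{calm} if $u$ and each of its children have at most $q-8$ children. The second norm and the first inequality below follow~\cite{CLMM}.

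\begin{lemma}\label{lem:bulk}
If $u$ is calm, then
\[
\|J_uy\|_u\le\Big(1-\frac1{2q}\Big)\max_i\|y_i\|_i\qquad\text{and}\qquad \|J_uy\|_u\le3\sum_i|y_i|_i .
\]
\end{lemma}
\begin{proof}
Let $V$ be the variance of $F$ under $p_u$. By~\eqref{eq:J}, $\|J_uy\|_u^2\le(1-\rho_u)^{-4}V$. The second inequality follows from $\rho_u\le1/8$, $\sqrt V\le\frac12\osc F$ and~\eqref{eq:osc}.

For the first, suppose that $u$ has $k\ge1$ unpinned children, and let $i$ range over these. Let $l$ be the number of colors not used by pinned children, so that $k+8\le l\le q$. Put $a_i=1/(1-\rho_i)\in[1,8/7]$, and let $a$ be the average of the $a_i$. Since $-\sum_c\ln(1-p_i(c))\le a_i$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:Z}
Z_u\ge l\,e^{-ak/l}.
\end{equation}
Let $P(c)=\sum_ip_i(c)$. Then $p_u(c)P(c)\le P(c)e^{-P(c)}/Z_u\le1/(eZ_u)$. By Cauchy--Schwarz,
\[
V\le\sum_cp_u(c)F(c)^2\le\sum_cp_u(c)P(c)\sum_i\frac{y_i(c)^2}{p_i(c)(1-p_i(c))^2}\le\frac{x^2}{eZ_u}\sum_ia_i^{-2},
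\]
where $x=\max_i\|y_i\|_i$. On $[1,8/7]$ we have $s^{-2}\le2-s$, so $\sum_ia_i^{-2}\le k(2-a)\le ke^{1-a}$. Together with~\eqref{eq:Z}, this yields
\[
V\le x^2\,\frac kl\,e^{-a(1-k/l)}\le x^2e^{-2(1-k/l)}\le x^2e^{-16/l}.
\]
By~\eqref{eq:Z} we also have $\rho_u\le e^{8/7}/l$, so $(1-\rho_u)^{-4}\le e^{32\rho_u/7}\le e^{14.4/l}$. Hence $\|J_uy\|_u\le e^{-0.8/q}x\le(1-\frac1{2q})x$.
\end{proof}

\subsection{Splitting the error}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), put $Y_u=N_u$ at depth $r$ and $Y_u=\delta(D_u)\sum_iY_i$ at smaller depths. Then $|\dot p_u|_u\le Y_u$. At depth one, $\E Y_u=O(\kappa_1^{r-1})$ by~\eqref{eq:N}, as required.

For (b), write $\lambda=\E[D^\gamma;\,D>q-8]$ and set
\[
\pi=\frac{\beta^\gamma}{2q^{\gamma+1}},\qquad b=\frac{\beta\pi}{6q}.
\]
Since $4q\le1/\beta$, we have $2q^{\gamma+1}\le\beta^{-\gamma-1}$, $\pi\ge\beta^{2\gamma+1}$ and $b\ge\beta^{2\gamma+4}$. The hypothesis on $\lambda$ therefore gives $2q^{\gamma+1}\lambda\le(\beta b)^\gamma\le\pi/2$. As $\Pr[D>q-8]\le\lambda$, every non-root vertex satisfies
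\begin{equation}\label{eq:calm}
\Pr[u\text{ not calm}]\le2q\lambda\le\pi/2,\qquad \E[D_u^\gamma;\,u\text{ not calm}]\le2q^{\gamma+1}\lambda\le(\beta b)^\gamma .
\end{equation}

Let $x_0$ be a large constant and $x_j=(1-\beta)^jx_0$. Put $U_u=N_u/x_0$ at depth $r$. At smaller depths put
\[
U_u=\begin{cases}0&\text{if $u$ is calm and }\sum_iU_i\le\beta/3,\\[2pt]
\dfrac{\delta(D_u)\sum_iU_i+D_u\mathbf 1[u\text{ not calm}]}{1-\beta}&\text{otherwise.}\end{cases}
\]
Each $U_u$ is a function of $T_u$, and does not depend on the pinnings or on $t$.

We first show that at depth $r-j$ there is a decomposition
\begin{equation}\label{eq:split}
\dot p_u=y_u+z_u,\qquad y_u,z_u\in\mathcal T_u,\qquad \|y_u\|_u\le x_j,\qquad |z_u|_u\le x_jU_u .
\end{equation}
For $j=0$, take $y_u=0$ and use~\eqref{eq:ends}. Suppose that~\eqref{eq:split} holds with index $j$ at the children of $u$. If $u$ is pinned, take both vectors to be zero. Otherwise there are three cases.
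\begin{itemize}
\item If $u$ is calm and $\sum_iU_i\le\beta/3$, take $y_u=J_u(y+z)$ and $z_u=0$. By Lemma~\ref{lem:bulk}, $\|y_u\|_u\le(1-2\beta)x_j+\beta x_j=x_{j+1}$.
\item If $u$ is calm and $\sum_iU_i>\beta/3$, take $y_u=J_uy$ and $z_u=J_uz$. Apply Lemma~\ref{lem:bulk} to the first vector and Lemma~\ref{lem:path} to the second.
\item If $u$ is not calm, take $y_u=0$ and $z_u=J_u(y+z)$. Since $|y_i|_i\le x_j$, Lemma~\ref{lem:path} gives $|z_u|_u\le x_j(D_u+\delta(D_u)\sum_iU_i)=x_{j+1}U_u$.
\end{itemize}

Next we show that at depth $r-j$, for $1\le j<r$,
\begin{equation}\label{eq:ind}
\E U_u^\gamma\le b^\gamma\qquad\text{and}\qquad\Pr[U_u>0]\le\pi .
\end{equation}
Suppose that the children satisfy $\E U_i^\gamma\le b^\gamma$, and that
\begin{equation}\label{eq:sum}
\E\Big(\delta(D_u)\sum_iU_i\Big)^\gamma\le(1-3\beta)^\gamma b^\gamma .
\end{equation}
By Minkowski's inequality and~\eqref{eq:calm}, $(\E U_u^\gamma)^{1/\gamma}\le b(1-2\beta)/(1-\beta)\le b$. A calm vertex has at most $q$ children, so Markov's inequality gives $\Pr[U_u>0]\le\pi/2+3qb/\beta=\pi$. Thus~\eqref{eq:ind} follows.

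For $j=1$, both suppositions hold once $x_0$ is large, by~\eqref{eq:N} and $\E D^\gamma<\infty$. For $j>1$ we must derive~\eqref{eq:sum} from~\eqref{eq:ind} at the children. Given $D_u=k$, we have
\[
\Big(\sum_iU_i\Big)^\gamma\le\sum_iU_i^\gamma\Big(1+k^{\gamma-1}\mathbf 1[U_{i'}>0\text{ for some }i'\ne i]\Big).
\]
By independence, the right side has mean at most $b^\gamma(k+k^\gamma\min\{1,k\pi\})$. Multiply by $\delta(k)^\gamma\le1$ and average over $k$. The left side of~\eqref{eq:sum} is then at most
\[
b^\gamma(\kappa_\gamma+q^{\gamma+1}\pi+\lambda)\le b^\gamma\big((1-4\beta)^\gamma+\beta^\gamma\big)\le(1-3\beta)^\gamma b^\gamma .
\]

At depth one,~\eqref{eq:split} now gives $|\dot p_u|_u\le x_{r-1}(1+U_u)$, and the right side has mean at most $2x_{r-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Choose $\omega>1/(q-1)$ so that $\omega\,\E[D;\,D\le q-2]+\E[D;\,D\ge q-1]<1$ under $\xi_0$. We have $Z_u\ge\sum_cg_i(c)-\max_cg_i(c)$. Hence there is $\eta>0$ such that the coefficient of $|y_i|_i$ in~\eqref{eq:fine} is at most $\omega$ whenever the marginals of all siblings of $i$ are within total variation distance $\eta$ of uniform.

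Fix an integer $R$. Put $\omega_{u,i}=\omega$ if $D_u\le q-2$ and $I_R(T_j)\le\eta$ for every sibling $j$ of $i$. Otherwise put $\omega_{u,i}=1$. Then
\begin{equation}\label{eq:omega}
\E\sum_i\omega_{u,i}\le\omega\,\E[D;\,D\le q-2]+\E[D;\,D\ge q-1]+q^2\Pr[I_R(T_j)>\eta].
\end{equation}
Choose $R$ so that the right side is less than $1$ under $\xi_0$. Since $I_R$ depends on only $R$ levels, the same holds under every $\xi$ close enough to $\xi_0$.

Now let $\sigma,\tau$ pin no vertex at depth less than $Kr$, and let $j$ have depth at most $r-R$. Up to normalization, $p_j(t)$ is multilinear in the distributions $R$ levels below $j$. It is therefore a convex combination of marginals under feasible pinnings of that level. So is the uniform distribution, and hence the two are within $I_R(T_j)$ of each other.

It follows that $|\dot p_u|_u\le\sum_i\omega_{u,i}|\dot p_i|_i$ at depths less than $r-R$. On the remaining $R$ levels use the coefficient $1$, and at depth $r$ use the bound $N_u$. Given $D_u$, the coefficient $\omega_{u,i}$ is independent of $T_i$. So at each of the upper levels, the mean of the resulting bound is multiplied by the left side of~\eqref{eq:omega}, and it decays exponentially.
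\end{proof}

\section{Long-range correlation through hubs}\label{sec:hubs}
For a finite nonempty set $A$ of positive integers, define
\[
\zeta_A=1-\frac{\min_{k\in A}\delta(k)}{\max_{k\in A}\delta(k)}\in[0,1),\qquad \delta_A(k)=\frac1{\max\{1,q-k\}+\zeta_A}.
\]
The following theorem is a near converse to Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $q\ge3$ and $\gamma\ge1$. Suppose that the law $\xi_0$ and the set $A$ satisfy
\begin{equation}\label{eq:lower}
\sum_{k\in A}k\,\xi_0(k)\,\delta_A(k)^\gamma>1 .
\end{equation}
Then there are $\eps_0>0$ and $C$ with the following property. If $\xi(k)\ge(1-\eps_0)\xi_0(k)$ for all $k\in A$, and $H^\gamma\xi([H,\infty))\ge C$ for at least one integer $H$, then the tree with offspring law $\xi$ has long-range correlation.
\end{theorem}

For example, suppose that $D$ has finite mean but no finite moment of order greater than $1$. Strong spatial mixing then holds if $\E[D/\max\{1,q-D\}]<1$. It fails if $\E[D/\max\{2,q-D+1\}]>1$, as one sees by taking $\xi=\xi_0$, $A$ large and $\gamma$ close to $1$.

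We first compute the correlation along one path. Let $w_1,\dots,w_\ell$ be a downward path with every $D_{w_i}\in A$, continued by a child of $w_\ell$. Put $k_i=\max\{2,q-D_{w_i}+1\}$. Pin the $D_{w_i}-1$ children of $w_i$ that are off the path so that they use exactly the colors $k_i+1,\dots,q$. This leaves the list $[k_i]$ at $w_i$. For $a,b\in\{1,2\}$, let $Q_{ab}$ count the colorings of $w_1,\dots,w_\ell$ when the vertex before the path has color $a$ and the vertex after it has color $b$. By symmetry, $Q_{11}=Q_{22}$ and $Q_{12}=Q_{21}$.

\begin{lemma}\label{lem:wire}
We have $Q_{11}-Q_{12}=(-1)^{\ell+1}$ and
\[
\vartheta:=\frac1{Q_{11}+Q_{12}}\ge\frac14\prod_{i=1}^\ell\delta_A(D_{w_i}).
\]
\end{lemma}
\begin{proof}
Let $B$ be the adjacency matrix of the complete graph on $[q]$, and let $\Pi_i$ be the coordinate projection onto $[k_i]$. Then $Q_{ab}=e_a^{\mathsf T}B\Pi_1B\cdots\Pi_\ell Be_b$. Each $\Pi_i$ fixes $e_1-e_2$, and $B$ negates it. This proves the first claim.

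Let $L_i$ count the list colorings of $w_1,\dots,w_i$ with no constraint at the ends. Then $Q_{11}+Q_{12}\le2L_\ell$ and $L_1\le2(k_1-1)$. In a uniform coloring of $w_1,\dots,w_{i-1}$, each color appears at $w_{i-1}$ with probability at most $1/(k_{i-1}-1)$. The vertex $w_i$ has $k_i-1$ choices, and one more if the color of $w_{i-1}$ exceeds $k_i$. Hence
\[
\frac{L_i}{L_{i-1}}\le k_i-1+\frac{\max\{0,k_{i-1}-k_i\}}{k_{i-1}-1}\le k_i-1+\zeta_A=\frac1{\delta_A(D_{w_i})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Choosing the paths.} Expand the $s$th power of the sum in~\eqref{eq:lower}, and group the sequences in $A^s$ by their multiset of entries. There are at most $(s+1)^{|A|}$ groups. So for large $s$ some group $\mathcal A$ satisfies
\[
\theta^\gamma\sum_{(n_1,\dots,n_s)\in\mathcal A}\ \prod_in_i\,\xi_0(n_i)\ge4,
\]
where $\theta=\prod_i\delta_A(n_i)\le1$ is constant on $\mathcal A$. Choose $\eps_0$ with $(1-\eps_0)^s\ge1/2$.

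In the tree with law $\xi$, call $w_{s+1}$ a \emph{successor} of $w_1$ if $w_1,\dots,w_{s+1}$ is a downward path and $(D_{w_1},\dots,D_{w_s})\in\mathcal A$. Iterated successors form a Galton--Watson process $(X_j)$. Its offspring numbers are at most $b=(\max A)^s$, and its mean $M$ satisfies $M\theta^\gamma\ge2$. In particular $2\le M\le b$, and the usual variance formula gives $\E X_j^2\le(1+b)M^{2j}$. By the Paley--Zygmund inequality, $X_j\ge M^j/2$ with probability at least $1/(4+4b)$.

Call a vertex a \emph{hub} if it has at least $H$ children, and put $h=\xi([H,\infty))$. Let $j\ge1$ be least with $M^j\ge1/h$. Then $M^j\le b/h$, and so $\theta^j\ge M^{-j/\gamma}\ge(h/b)^{1/\gamma}$. Call a vertex \emph{linked} if one of its $j$th successors is a hub. This has probability at least
\[
\phi=\frac{1-e^{-1/2}}{4+4b}.
\]
Neither $b$ nor $\phi$ depends on $\xi$ or $H$. We can therefore choose $C$ so that $H^\gamma h\ge C$ implies
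\begin{equation}\label{eq:super}
H\ge2q\qquad\text{and}\qquad(H-q)\,\phi\,\theta^j/4\ge2 .
\end{equation}

\emph{A tree of hubs.} Start at a hub $u$. For each linked vertex among its first $H-q$ children, keep the path to the lexicographically first $j$th successor that is a hub. Pin the side children of this path as in Lemma~\ref{lem:wire}, with $\ell=js$. Pin all remaining children of $u$ so that they use exactly the colors $3,\dots,q$. Repeat at the hubs just reached, for $g$ generations, and pin the hubs of generation $g$ to color $1$. Given the choices made above it, the subtree of each new hub is an independent Galton--Watson tree conditioned on its root being a hub.

Let $m_g(u)=|p_u(1)-p_u(2)|$ under this pinning, so that $m_0=1$. By Lemma~\ref{lem:wire}, a path that ends at a hub $u_i$ gives the colors $1$ and $2$ at $u$ weights proportional to
\[
1\pm(-1)^{\ell+1}\vartheta_i\big(p_{u_i}(1)-p_{u_i}(2)\big),\qquad\text{where }\vartheta_i\ge\theta^j/4 .
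\]
All paths have the same length, so by induction no two of them favor opposite colors. In particular, the pinning is feasible. With $x_i=\vartheta_im_{g-1}(u_i)\in[0,1]$, we obtain
\[
1-m_g(u)=\frac{2\prod_i(1-x_i)}{\prod_i(1+x_i)+\prod_i(1-x_i)}\le\prod_i(1-x_i).
\]
This is the standard comparison of the Ising model with percolation; see~\cite{Lyons}. Let $a_g$ be the mean of $m_g(u)$ given that $u$ is a hub. By independence and~\eqref{eq:super},
\[
a_g\ge1-(1-\phi\,\theta^ja_{g-1}/4)^{H-q}\ge1-e^{-2a_{g-1}} .
\]
Hence $a_g\ge1/2$ for all $g$. Call a hub \emph{persistent} if $\limsup_gm_g(u)>0$. By the reverse Fatou lemma, a hub is persistent with positive probability.

\emph{Reaching the root.} Persistence of $u$ depends only on $T_u$. The property of containing no persistent hub holds for all finite trees and passes to descendant subtrees. Such a property has probability $0$ or $1$ conditional on survival~\cite[Proposition~5.6]{LP}. So almost surely, an infinite tree contains a persistent hub $u$. If the root has a different law, apply this to the subtrees of its children.

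Extend the pinning of $T_u$ by giving color $3$ to the side children of the path from the root to $u$. By~\eqref{eq:rec}, each step up this path divides $|p(1)-p(2)|$ by a number in $[1,q]$. Exchanging colors $1$ and $2$ changes the pinning only at the hubs of generation $g$. Thus $I_g\ge q^{-\dist(v,u)}m_g(u)$ for every $g$. Since $I_g$ is nonincreasing, its infimum is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $\xi_0$ be the point mass at $d$. Under $\xi_0$ we have $\kappa_{\gamma'}=d/(q-d)^{\gamma'}$ for every $\gamma'\ge1$, and $D\le q-8$. Theorem~\ref{thm:upper}(b), with a large exponent, gives strong spatial mixing for $\xi_0$. Since $d<q-1$, Proposition~\ref{prop:weak} gives weak spatial mixing for small $\eps$.

Suppose that $(q-d)^\gamma>d$. If $\gamma=1$, Theorem~\ref{thm:upper}(a) applies for small $\eps$. Otherwise choose $1\le\gamma'<\gamma$ with $(q-d)^{\gamma'}>d$. The law $\nu$ has a finite moment of order $\gamma'$, so $\E[D^{\gamma'};\,D>q-8]=O(\eps)$. Theorem~\ref{thm:upper}(b) then applies, with a fixed small $\beta$, for all small $\eps$.

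Suppose that $(q-d)^\gamma<d$, and choose $\gamma'>\gamma$ with $(q-d)^{\gamma'}<d$. For $A=\{d\}$ we have $\zeta_A=0$, so~\eqref{eq:lower} holds with exponent $\gamma'$. For each $\eps>0$, the quantity $\eps H^{\gamma'}\nu([H,\infty))$ tends to infinity with $H$. Theorem~\ref{thm:lower} therefore applies whenever $\eps\le\eps_0$.
\end{proof}

\section{Spatial mixing on random graphs}
Let $T_W$ be the random tree in which a vertex of weight $w$ has $\Poi(dw\,\E W)$ children. The weight of the root has the law of $W$. All other weights are independent, and take the value $w$ with probability $w\Pr[W=w]/\E W$. After forgetting the weights, $T_W$ is a Galton--Watson tree whose offspring law $\xi_W$ has mean $d\,\E W^2>1$.

We use two results of Bollob\'as, Janson and Riordan~\cite[Theorems~3.1 and~3.16]{BJR} on supercritical irreducible models with finitely many types. The fraction $\varrho$ equals the survival probability of $T_W$, and w.h.p.\ every component of $G(n,d/n,W)$ has diameter $O(\log n)$.

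\begin{lemma}\label{lem:transfer}
Suppose that $d\,\E W^2<q-2$. If $T_W$ has strong spatial mixing, weak spatial mixing or long-range correlation, then $G(n,d/n,W)$ has the corresponding property.
\end{lemma}
\begin{proof}
Let $R=\lfloor c\ln n\rfloor$, with $c$ so small that w.h.p.\ $T_W$ has at most $n^{0.1}$ vertices down to depth $R$. W.h.p.\ the number of vertices of $G$ of each weight is within $n^{0.6}$ of its mean. Explore $G$ from $v$ in breadth-first order. In each of the first $n^{0.1}$ steps, the numbers of new neighbors of each weight are independent binomials, within total variation distance $O(n^{-0.4})$ of the corresponding Poisson variables. An additional edge among the discovered vertices has probability $O(n^{-0.8})$. So we can couple $G$ with $T_W$ in such a way that w.h.p.\ the ball of radius $R$ about $v$ induces $T_W$ truncated at depth $R$.

We claim that $G$ is w.h.p.\ $(q-1)$-colorable. If $v$ lies in the $(q-1)$-core and its ball is a tree, then there are at least $(q-2)^R$ vertices at depth $R$. By Markov's inequality in $T_W$, this has probability $o(1)$. So the core has $o(n)$ vertices w.h.p. On the other hand, $G$ is contained in $G(n,C/n)$ for some constant $C$. The expected number of $k$-sets spanning at least $3k/2$ edges is at most $(C'\sqrt{k/n})^k$, and these terms sum to $o(1)$ over $k\le c'n$ for small $c'$. As $q-1\ge3$, the core is w.h.p.\ empty, which proves the claim.

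Suppose that $T_W$ has strong spatial mixing. By Markov's inequality and a union bound, there is $c_1>0$ such that w.h.p.\ $I_r\le e^{-c_1r}$ for all $r\ge\min\{t(n),R\}$. Given feasible $\sigma,\tau$ in $G$ with $\dist(v,\Delta)\ge t(n)$, put $r=\min\{\dist(v,\Delta),R\}$. Conditioning on the colors at distance $r$ bounds the discrepancy at $v$ by $I_r$. If $\dist(v,\Delta)$ is finite, the diameter bound gives $r=\Omega(\dist(v,\Delta))$. Otherwise the discrepancy is zero. The proof for weak spatial mixing is the same, with $\Lambda$ and $I_r^\circ$.

Suppose that $T_W$ has long-range correlation. Choose $b>0$ with $\Pr[\inf_rI_r\ge b]\ge\varrho-\eta/2$. Take pinnings that attain $I_{R-1}$, and that fix all of level $R-1$ and nothing deeper. If they are feasible in $G$, they give the same marginals at $v$ as in the tree. To check feasibility, we use a recoloring argument in the style of Albertson~\cite{Albertson}. Extend either pinning properly to the ball of radius $R-1$. Outside the ball of radius $R$, use a coloring $\chi$ of $G$ with colors in $[q-1]$. Give a vertex at depth $R$ the color $q$, unless its parent has color $q$, in which case give it its color under $\chi$. Level $R$ spans no edge, so the resulting coloring is proper.
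\end{proof}

It remains to check the conditions on the offspring law.

\begin{lemma}\label{lem:cont}
Fix $d$ and $\gamma\ge1$, and let $\xi_0=\Poi(d)$. Along any sequence of weights $W\ge1$ with $\E W^{1+\gamma}\to1$, we have $\sum_k(1+k^\gamma)|\xi_W(k)-\xi_0(k)|\to0$.
\end{lemma}
\begin{proof}
Since $(W-1)^{1+\gamma}\le W^{1+\gamma}-1$, we have $W\to1$ in $L^{1+\gamma}$. Let $f$ be the indicator of one integer, or the function $k\mapsto k^\gamma$. Then $\Phi(x)=\E f(\Poi(x))$ is continuous and is $O(1+x^\gamma)$. The mean of $f$ under $\xi_W$ is $\E[W\Phi(dW\,\E W)]/\E W$, which tends to $\Phi(d)$ by uniform integrability. Now apply Scheff\'e's lemma.
\end{proof}

\begin{lemma}\label{lem:poisson}
Fix $1\le\gamma<2$ and let $D\sim\Poi(d)$. Put
\[
A=\big\{k:|k-1-d|\le d^{\frac14+\frac1{2\gamma}}\big\},\qquad\Psi(x)=\E[D(x-D)^{-\gamma};\,D\in A].
\]
As $d\to\infty$, the following hold.
\begin{enumerate}
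\item[(a)] $\E[D;\,D\notin A]=d^{-\omega(1)}$, and $\E[D^2;\,D>q-8]=q^{-\omega(1)}$ uniformly in $q\ge d+d^{1/\gamma}$.
\item[(b)] $\Psi(d+bd^{1/\gamma})=b^{-\gamma}+o(1)$ for fixed $b>0$.
\item[(c)] If $\gamma=1$, then $\Psi(2d+2+b)=1-b/d+O(d^{-3/2})$ for fixed real $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the identity $\E[Df(D)]=d\,\E f(D+1)$ and the bound $\Pr[|D-d|\ge t]\le2\exp(-t^2/(2d+2t))$. The exponent in the definition of $A$ lies strictly between $1/2$ and $1/\gamma$. This gives (b) and the first part of (a). For the second part, $q-8-d=\Omega(q^{1/\gamma})$, so $\Pr[D>q-8]\le\exp(-\Omega(q^{2/\gamma-1}))$. Cauchy--Schwarz finishes the estimate.

For (c), put $Y=D-d$ and $s=d+1+b$. Then $\Psi(2d+2+b)=d\,\E[(s-Y)^{-1};\,|Y|\le d^{3/4}]$. Expand to second order in $Y/s$, using $\E Y=0$, $\E Y^2=d$ and $\E|Y|^3=O(d^{3/2})$. The result is
\[
\frac ds\Big(1+\frac d{s^2}+O(d^{-3/2})\Big)=1-\frac bd+O(d^{-3/2}).\qedhere
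\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:gamma}]
Put $\gamma=1$ for Theorem~\ref{thm:two}. We may always assume $\eps<1/d$. Then $d\,\E W^2<d+1\le q-2$, and by Lemma~\ref{lem:transfer} it suffices to prove each assertion for $T_W$. Let $\xi_0=\Poi(d)$, and take $A$ and $\Psi$ from Lemma~\ref{lem:poisson}.

\emph{Parts (i).} If $q\ge x\ge\max A+1$, then $\kappa_\gamma\le\Psi(x)+d^{-\omega(1)}$ under $\xi_0$. For Theorem~\ref{thm:two}, take $x=2d+2+\eta$. Lemma~\ref{lem:poisson}(c) gives $\kappa_1<1$. For Theorem~\ref{thm:gamma}, take $x=d+(1+\eta)d^{1/\gamma}$. By Lemma~\ref{lem:poisson}(a) and (b), both inequalities of Theorem~\ref{thm:upper}(b) hold strictly with $\beta=1/(4q)$. In either case, Lemma~\ref{lem:cont} shows that the inequalities persist under $\xi_W$ when $\eps$ is small. Theorem~\ref{thm:upper} now applies.

\emph{Part (iii) of Theorem~\ref{thm:two}.} The preceding paragraph, with exponent $8/5$, shows that $\xi_0$ gives strong spatial mixing for $q\ge d+d^{2/3}$. Also $d/(q-1)\le1-1/q$ and $\E[D;\,D\ge q-1]=q^{-\omega(1)}$. Apply Proposition~\ref{prop:weak}, together with Lemma~\ref{lem:cont} for exponent $1$.

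\emph{Parts (ii).} Take $x=2d+2-\eta/2$ for Theorem~\ref{thm:two}, and $x=d+(1-\eta/2)d^{1/\gamma}$ for Theorem~\ref{thm:gamma}. For large $d$ we have
\[
\max\{1,q-k\}+\zeta_A\le x-k\qquad\text{for all }k\in A .
\]
Indeed, the bound $\zeta_A\le1$ suffices unless $\gamma=1$ and $q>2d$, and in that case $\zeta_A=O(d^{-1/4})\le\eta/2$. The sum in~\eqref{eq:lower} is therefore at least $\Psi(x)$, which exceeds $1$ by Lemma~\ref{lem:poisson}. By continuity,~\eqref{eq:lower} also holds with some exponent $\gamma'>\gamma$.

Let $W$ equal a large number $w$ with probability $\eps w^{-1-\gamma}$, and equal $1$ otherwise. Then $\E W^{1+\gamma}\le1+\eps$. As $w\to\infty$, the law $\xi_W$ converges pointwise to $\xi_0$. With $H=\lfloor dw/2\rfloor$ we have $\xi_W([H,\infty))\ge\eps w^{-\gamma}/4$ for large $w$, so $H^{\gamma'}\xi_W([H,\infty))\to\infty$. For a sufficiently large constant $w$, Theorem~\ref{thm:lower} with exponent $\gamma'$ shows that $T_W$ has long-range correlation.
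\end{proof}

\end{document}
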